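# RE-SOLVING WITH INEXACT MARTINGALE PRICES: SHARP ERROR BOUNDS FOR STRONGLY CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

An exact price system for nonanticipativity reduces a strictly convex multistage program to pointwise minimization. We determine how much of this reduction survives when the prices leave a duality gap and each of the $N$ decisions minimizes the conditional mean of the pointwise optimal cost. For unconstrained smooth strongly convex costs with condition number $\kappa>1$, the worst ratio of loss to gap grows like $\lambda^{-N}$, where $\lambda<1$ is the elliptic modular function at the nome $1/\kappa$. If $N\to\infty$ and $\ln\kappa\,\ln N\to\theta$, the ratio tends to $\tan^2(\theta/2\pi)$ for $\theta<\pi^2$, and to infinity otherwise. For $\frac12|x|^2$ plus a convex 1-Lipschitz term and $N\ge2$, the worst loss at a sufficiently small gap $\delta$ is $\delta^{2^{1-N}}$, up to absolute constants. The only randomness in the examples is a sequence of fair coin tosses.

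## 1. Introduction

Consider a planner who alternates observations $\xi_1,\xi_2,\dots$ with decisions $x_1,\dots,x_N$ and finally pays a convex cost $f(\xi,x)$. He can solve the problem along any one scenario. At stage $k$ he rates each candidate $x_k$ by the conditional mean of the least cost attainable from it with hindsight. He adopts the best candidate, makes the next observation, and starts again. To offset the optimism of hindsight, he may subtract from $f$ a payment $p(\xi)\cdot x$ whose mean is zero for every nonanticipative policy. We call this procedure the *re-solving rule*. For $p=0$ it is known as hindsight optimization [1], or as the rolling two-stage approximation.

Both theorems of Rockafellar and Wets [2] bear on this rule. Their Theorem 1 contains a formula, numbered (3.16), which expresses the value function at stage $k$ through the one at any later stage $l$ by one infimum and one conditional expectation. Read literally, with $l$ the last stage, it would make the rule optimal for $p=0$. That reading is valid for $l=k+1$, which is all that the rest of their paper needs, but it fails for $l=k+2$ (see the Corollary below). Their Theorem 2 supplies the remedy. Under strict feasibility and nonanticipative feasibility there is an $\mathscr L^1$-martingale price system with no duality gap. With these prices and a strictly convex cost, the rule is optimal.

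We ask how far "no gap, no loss" can be improved to "small gap, small loss". Let $\Delta$ be the gap left by $p$, and let $\Lambda$ be the excess of the rule's expected cost over the optimum.

**(i)** For unconstrained smooth strongly convex costs with condition number $\kappa>1$, let $\Gamma_N(\kappa)$ be the best constant in $\Lambda\le\Gamma_N(\kappa)\Delta$. Up to factors depending only on $\kappa$, the quantity $1+\Gamma_N(\kappa)$ equals $\lambda^{-N}$ (Theorem 1), where

$$\lambda=\lambda(\kappa)=\frac{16}{\kappa}\prod_{j\ge1}\left(\frac{1+\kappa^{-2j}}{1+\kappa^{1-2j}}\right)^{8}<1. \tag{1.1}$$

The factor $1/\lambda$ per stage is about $1.25$ for $\kappa=10$ and about $6.8$ for $\kappa=100$.

**(ii)** In the same class, for $\kappa$ near 1, the instability sets in at $\ln\kappa\,\ln N=\pi^2$. Below this threshold the limit of $\Gamma_N(\kappa)$ is a squared tangent (Theorem 2).

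**(iii)** For $f=\frac12|x|^2+h$ with $h$ convex and 1-Lipschitz, and $N\ge2$, the best estimate at small gaps has Hölder exponent $2^{1-N}$ (Theorem 3).

**(iv)** The hypotheses of [2], even with strong convexity added, give no uniform estimate that tends to zero with the gap (Corollary).

Pennanen and Perkkiö [3] have weakened the conditions for the existence of exact prices. Brown, Smith and Sun [4, 5] use inexact prices to bound the optimal value, and Trivella, Mohseni-Taheri and Nadarajah [6] extract decisions by re-solving penalized hindsight problems. It is well known that hindsight rules can be suboptimal. The closest analyses are those of Mercier and Van Hentenryck [7] and of Sinclair et al. [8]. They bound the loss by a sum of one-stage errors at the states that a policy visits. Our question is how large these errors can become when only the initial gap is controlled. We know of no earlier sharp answer.

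Several ideas are borrowed. Adding pairwise gradient inequalities with nonnegative weights is the method of Zames and Falb [9] and of Drori and Teboulle [10]. The factor $(\ln N)/\pi$ behind (ii) is familiar from triangular truncation of matrices [11]. The quadratic examples exploit the instability of minimum variance control for nonminimum phase systems [12]. The conformal map onto an ellipse is a standard device for $2\times2$ matrix problems, as in [13].

## 2. Formulation

A. *Observations and decisions.* Let $\xi=(\xi_1,\dots,\xi_{N+1})$ be a random vector, and let $x=(x_1,\dots,x_N)\in\mathbf R^n$ with $x_k\in\mathbf R^{n_k}$. Write $\xi^k=(\xi_1,\dots,\xi_k)$ and $x^k=(x_1,\dots,x_k)$. We use $\mathbf E_k$ for regular conditional expectation given $\xi^k$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\mathscr L^2$ norm. A *policy* is a square summable function $x(\xi)$ such that $x_k$ depends only on $\xi^k$. The program is

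$$\mathrm P\qquad\text{minimize }\ \mathbf E f(\xi,x(\xi))\ \text{ over all policies.}$$

No decision follows $\xi_{N+1}$. To obtain the format of [2], add a dummy decision in $[-1,1]$.

B. *The costs.* A finite function $\chi$ is *$\kappa$-conditioned* if both $\chi-\frac12|\cdot|^2$ and $\frac\kappa2|\cdot|^2-\chi$ are convex. This property is preserved when some variables are fixed or minimized out. Such a function is differentiable. If $c$ is its minimizer, then [14, Section 2.1]

$$\tfrac12|x-c|^2\le\chi(x)-\chi(c)\le\tfrac\kappa2|x-c|^2,\qquad |\nabla\chi(x)|^2\le2\kappa\,(\chi(x)-\chi(c)). \tag{2.1}$$

Put $\nu=\frac12\ln\kappa$ and $C=\cosh\nu=(\kappa+1)/(2\sqrt\kappa)$. By [14, Theorem 2.1.12], the vectors $d=x-x'$ and $v=\kappa^{-1/2}(\nabla\chi(x)-\nabla\chi(x'))$ always satisfy

$$|d|^2+|v|^2-2C\,d\cdot v\le0. \tag{2.2}$$

We consider two classes of integrands, both measurable in $\xi$.

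- In the *smooth class*, $f(\xi,\cdot)$ is $\kappa$-conditioned with $\kappa>1$, $f(\cdot,0)$ is summable, and $\nabla f(\cdot,0)$ is square summable.
- In the *Lipschitz class*, $f(\xi,x)=\frac12|x|^2+h(\xi,x)$, where $h(\xi,\cdot)$ is convex and 1-Lipschitz and $h(\cdot,0)$ is summable.

In either class P has a unique solution $\bar x$.

C. *Prices and their gap.* A *price system* is a square summable $p$ with $\mathbf E_kp_k=0$ for all $k$. Set $g(\xi,x)=f(\xi,x)-p(\xi)\cdot x$, so that $f$ and $g$ give every policy the same expected cost. We usually suppress $\xi$. Let $a$ be the pointwise minimizer of $g$, and let $e=\bar x-a$. The *gap* of $p$ is

$$\Delta=\min\mathrm P-\mathbf E\,g(a)=\mathbf E\{g(\bar x)-g(a)\}\ge\tfrac12\|e\|^2. \tag{2.3}$$

This is the duality gap of $p$ in the dual program of [2]. For $p=0$ it is the expected value of perfect information.

D. *The re-solving rule.* The *hindsight value functions* are

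$$g_k(x^k)=\min_{x_{k+1},\dots,x_N}g(x),\qquad k=0,\dots,N.$$

The rule and its *loss* are given by

$$\hat x_k=\arg\min_{x_k}\mathbf E_k\,g_k(\hat x^{k-1},x_k),\qquad \Lambda=\mathbf Ef(\hat x)-\min\mathrm P. \tag{2.4}$$

By strong convexity the minimizers are unique and measurable. They are square summable by induction, because the subgradients of $g_k$ grow at most linearly, with a square summable constant term. The definitions give

$$\Lambda+\Delta=\mathbf E\{g(\hat x)-g(a)\},\qquad \mathbf E\,g_k(\hat x^k)\le\mathbf E\,g_k(\hat x^{k-1},\bar x_k). \tag{2.5}$$

We define $\Gamma_N(\kappa)$ as the least constant such that $\Lambda\le\Gamma_N(\kappa)\Delta$ throughout the smooth class, for all dimensions, distributions and price systems.

E. *Coin-tossing programs.* All our examples have the following form. Let $x_k=(u_k,y_k)\in\mathbf R^2$. Let $\xi_1$ be constant, and let $\xi_2,\dots,\xi_{N+1}$ be independent fair signs. Given a deterministic strongly convex function $\Phi\ge0$, take $p=0$ and

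$$f(\xi,x)=\Phi(u_1,\xi_2y_1,\ \dots,\ u_N,\xi_{N+1}y_N). \tag{2.6}$$

Suppose $\hat y_1=\dots=\hat y_{k-1}=0$. The function minimized in (2.4) is then strictly convex and even in $y_k$, so $\hat y_k=0$. Hence $\hat x$ is deterministic, $\hat y=0$, and $\hat u_k$ is the $u_k$-coordinate of the solution of

$$\text{minimize }\Phi\quad\text{subject to}\quad u_j=\hat u_j\ \ (j<k),\qquad y_j=0\ \ (j\le k). \tag{2.7}$$

Comparison with the zero policy yields

$$\Delta\le\Phi(0),\qquad\Lambda\ge\Phi(\hat x)-\Phi(0). \tag{2.8}$$

All this remains true if $\Phi$ is set to $+\infty$ outside a closed convex set $D$ that contains $0$ and is invariant under sign changes of the $y_k$. If $D$ contains the solutions of (2.7), this restriction does not change $\hat x$.

## 3. The hindsight value functions

This section is deterministic. Its purpose is to show that the partial gradients of $g_1,\dots,g_N$, suitably discounted, point away from the minimizer of $g$. The discount factor comes from a conformal map.

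For $\mu>0$, consider the ellipse

$$|w-1|+|w+1|=2\cosh\mu,$$

parametrized by $w=\cos(t+i\mu)$. Let $\varphi$ map the unit disc conformally onto its interior, with $\varphi(0)=1$ and $\varphi'(0)<0$. The map $\varphi$ has real Taylor coefficients and extends conformally across the unit circle. Define $r=r(\mu)\in(0,1)$ by $\varphi(r)=-1$.

The disc slit along $[0,r]$ is then conformally equivalent to the annulus $1<|\zeta|<e^\mu$. Thus $\mu$ is the modulus of the Grötzsch ring. By the classical formulas for this modulus [15, Chapter 5], $r(\mu)$ decreases continuously from 1 to 0, $r(\nu)^2$ is the number $\lambda$ in (1.1), and

$$1-r(\mu)^2\sim16\exp\left(-\frac{\pi^2}{2\mu}\right)\qquad(\mu\to0). \tag{3.1}$$

Let $m$ be the probability measure on the unit circle that corresponds, under $\varphi(z)=\cos(t+i\mu)$, to the uniform distribution of $t$.

**Lemma 1.** *There are numbers $w_l\ge0$ such that the density of $m$ with respect to arc length is*

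$$\sum_{l\ge1}w_l\,|S_l(z)|^2,\qquad S_l(z)=1+rz+\dots+(rz)^{l-1}.$$

**Proof.** Write $z=e^{i\tau}$. Differentiating $\varphi(z)=\cos(t+i\mu)$ gives $(dt/d\tau)^2=z^2\varphi'(z)^2/(\varphi(z)^2-1)$. The zeros of $\varphi^2-1$ in the closed disc are $0$ and $r$, and both are simple. Therefore

$$\frac{z(z-r)(1-rz)\,\varphi'(z)^2}{\varphi(z)^2-1}$$

is holomorphic on the closed disc. On the circle it equals the real quantity $|1-rz|^2(dt/d\tau)^2$, so it is constant. The density of $m$ is thus a positive multiple of $1/|1-rz|$.

Let $T(z)=r(z+z^{-1})/(1+r^2)$. The binomial series gives numbers $b_j>0$ with sum 1 such that, on the circle,

$$|1-rz|=\sqrt{1+r^2}\,\sqrt{1-T(z)}=\sqrt{1+r^2}\,\sum_{j\ge1}b_j\,(1-T(z)^j).$$

Now $T(r)=1$, and $T^j$ is a symmetric Laurent polynomial with nonnegative coefficients. Hence $1-T(z)^j=T(r)^j-T(z)^j$ is a nonnegative combination of the functions

$$r^l+r^{-l}-z^l-z^{-l}=r^{-l}\,|1-(rz)^l|^2,\qquad l\ge1.$$

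Collecting these nonnegative terms and dividing by $|1-rz|^2$ proves the lemma. ∎

From now on assume $\mu\ge\nu$. For $j\in\mathbf Z$ put

$$C_j=\cosh2j\mu,\qquad\alpha_j=C_j-(-1)^jC,\qquad\beta_j=C_j+(-1)^jC.$$

All the $\alpha_j$ and $\beta_j$ are positive, except $\alpha_0<0$. Set $A=-\sum_j1/\alpha_j$ and $B=\sum_j1/\beta_j>0$. Then

$$A-B=-2\sum_j\frac{C_j}{C_j^2-C^2},\qquad A+B=-2C\sum_j\frac{(-1)^j}{C_j^2-C^2}. \tag{3.2}$$

When $\mu=\nu$ the first sum telescopes to zero, since

$$\frac{2\sinh\nu\,\cosh2j\nu}{\cosh^22j\nu-\cosh^2\nu}=\frac1{\sinh(2j-1)\nu}-\frac1{\sinh(2j+1)\nu}.$$

Its terms with $j\ne0$ decrease strictly with $\mu$, and its term with $j=0$ is constant. Consequently $A\ge B>0$, and the number

$$\omega=\frac{A-B}{A+B}$$

is zero for $\mu=\nu$ and positive for $\mu>\nu$.

**Lemma 2.** *For all real polynomials $X$ and $Y$,*

$$Q(X,Y):=\int\big(|X|^2+|Y|^2-2C\operatorname{Re}XY\big)\,dm\ \ge\ \frac{A+B}{2AB}\Big[\omega\big(X(r)^2+Y(0)^2\big)-2X(r)Y(0)\Big].$$

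**Proof.** The function $X(\varphi^{-1}(\cos\zeta))$ is even, $2\pi$-periodic, real on the real axis, and holomorphic near the strip $|\operatorname{Im}\zeta|\le\mu$. It therefore equals $\sum_jX_je^{ij\zeta}$ with real $X_j=X_{-j}$. Expand $Y$ in the same way. Evaluation at $\zeta=\pi$ and $\zeta=0$ gives

$$X(r)=\sum_j(-1)^jX_j,\qquad Y(0)=\sum_jY_j.$$

Put $P_j=(-1)^jX_j+Y_j$ and $M_j=(-1)^jX_j-Y_j$. Their sums are $P=X(r)+Y(0)$ and $M=X(r)-Y(0)$. Integration along $\operatorname{Im}\zeta=\mu$ yields

$$Q=\sum_j\big[C_j(X_j^2+Y_j^2)-2CX_jY_j\big]=\tfrac12\sum_j\big(\alpha_jP_j^2+\beta_jM_j^2\big).$$

The Cauchy–Schwarz inequality gives $\sum\beta_jM_j^2\ge M^2/B$. Since $1/|\alpha_0|=A+\sum_{j\ne0}1/\alpha_j$, it also gives

$$P_0^2=\Big(P-\sum_{j\ne0}P_j\Big)^2\le\frac1{|\alpha_0|}\Big(\frac{P^2}A+\sum_{j\ne0}\alpha_jP_j^2\Big),$$

that is, $\sum\alpha_jP_j^2\ge-P^2/A$. Thus $2Q\ge M^2/B-P^2/A$, which is the assertion. ∎

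**Lemma 3.** *Let $g$ be $\kappa$-conditioned with minimizer $a$, and let $x\in\mathbf R^n$. Let $F_k$ be the gradient of $g_k$ with respect to $x_k$ at $x^k$. Then, for $\mu\ge\nu$,*

$$\frac2{\sqrt\kappa}\sum_{k=1}^Nr^{2k}\,(x_k-a_k)\cdot F_k\ \ge\ \omega\sum_{k=1}^Nr^{2k}\Big(|x_k-a_k|^2+\frac{|F_k|^2}\kappa\Big). \tag{3.3}$$

**Proof.** Let $a^{(k)}$ minimize $g$ among the vectors whose first $k$ blocks are those of $x$. Put $a^{(k)}=a$ for $k\le0$ and $a^{(k)}=x$ for $k\ge N$. For $1\le k\le N$, block $k$ of $\nabla g(a^{(k)})$ is $F_k$, and all later blocks vanish. Define

$$d^{(k)}=a^{(k)}-a^{(k-1)},\qquad v^{(k)}=\kappa^{-1/2}\big(\nabla g(a^{(k)})-\nabla g(a^{(k-1)})\big),$$

and form the vector polynomials $d(z)=\sum d^{(k)}(rz)^k$ and $v(z)=\sum v^{(k)}(rz)^k$.

The coefficient of $z^k$ in $S_ld$ is $r^k(a^{(k)}-a^{(k-l)})$. The coefficient in $S_lv$ is $r^k\kappa^{-1/2}$ times the corresponding difference of gradients. By (2.2) and Parseval's identity, the function

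$$|S_l|^2\big(|d|^2+|v|^2-2C\operatorname{Re}\,\bar d\cdot v\big)$$

has nonpositive integral over the circle. Lemma 1 now gives

$$\int\big(|d|^2+|v|^2-2C\operatorname{Re}\,\bar d\cdot v\big)\,dm\le0. \tag{3.4}$$

Fix a scalar coordinate $i$, belonging to block $k$. We have $d_i^{(j)}=0$ for $j>k$ and $v_i^{(j)}=0$ for $j<k$. Hence

$$d_i(z)=(rz)^kX(1/z),\qquad v_i(z)=(rz)^kY(z),$$

with the real polynomials

$$X(z)=\sum_{j\le k}d_i^{(j)}(z/r)^{k-j},\qquad Y(z)=\sum_{j\ge k}v_i^{(j)}(rz)^{j-k}.$$

This coordinate contributes $r^{2k}Q(X,Y)$ to (3.4). Moreover, $X(r)$ and $Y(0)$ are the corresponding coordinates of $x_k-a_k$ and $F_k/\sqrt\kappa$. Apply Lemma 2 and sum over the coordinates. ∎

## 4. Sharp bounds for smooth costs

Lemma 3 will give the upper bounds. The lower bounds come from the following quadratic programs.

**Lemma 4.** *Let $G(z)=\sum G_jz^j$ be holomorphic in the open unit disc, with real $2\times2$ coefficients. Suppose that its singular values lie in $[1,\sqrt\kappa]$ there, and that its lower left entry vanishes at $0$. Given $b\in\mathbf R^N\setminus\{0\}$, define $u\in\mathbf R^N$ by*

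$$\sum_ku_kz^{k-1}=-\frac{G_{12}(z)}{G_{11}(z)}\sum_kb_kz^{k-1}\pmod{z^N}. \tag{4.1}$$

*Then $1+\Gamma_N(\kappa)\ge\kappa^{-1}(1+|u|^2/|b|^2)$.*

**Proof.** Let $L=(G_{k-j})_{1\le j\le k\le N}$ be the block lower triangular Toeplitz matrix of $G$. Its inverse is the corresponding matrix of $G^{-1}$. By Parseval's identity, the operator norms of $L$ and $L^{-1}$ are at most $\sqrt\kappa$ and $1$. Thus

$$\Phi(x)=\tfrac12|L(x+\tilde b)|^2,\qquad\tilde b_k=(0,b_k),$$

is $\kappa$-conditioned and has minimum $0$. Consider the program (2.6) with this $\Phi$.

In (2.7), the variables of the later stages annihilate all blocks of $L(x+\tilde b)$ after the $k$th. Since $G_0$ is invertible and upper triangular, $u_k$ enters only the first component of block $k$, and it annihilates that component. These conditions, for $k=1,\dots,N$, are (4.1). Hence $\hat u=u$. By (2.5) and (2.8),

$$\Lambda+\Delta=\Phi(\hat x)\ge\tfrac12(|u|^2+|b|^2),\qquad\Delta\le\Phi(0)\le\tfrac\kappa2|b|^2, \tag{4.2}$$

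and the lemma follows. ∎

**Theorem 1.** *For each $\kappa>1$ there is $c(\kappa)>0$ such that, for all $N\ge1$ and with $\lambda$ as in (1.1),*

$$c(\kappa)\,\lambda^{-N}\ \le\ 1+\Gamma_N(\kappa)\ \le\ \frac{36\kappa^3}{(1-\lambda)^2}\,\lambda^{1-N}.$$

*The lower bound holds already for coin-tossing programs with quadratic cost.*

**Proof.** Take $\mu=\nu$, so that $r^2=\lambda$ and $\omega=0$.

*Upper bound.* Let $F_k$ be the gradients of Lemma 3 at $x=\hat x$. The optimality condition for (2.4) is $\mathbf E_kF_k=0$. Since $\hat x_k-\bar x_k$ depends only on $\xi^k$,

$$\mathbf E\{(\hat x_k-a_k)\cdot F_k\}=\mathbf E\{e_k\cdot F_k\}. \tag{4.3}$$

Let $c_k$ be the pointwise minimizer of the $\kappa$-conditioned function $\chi_k=g_k(\hat x^{k-1},\cdot)$. Its minimum is $g_{k-1}(\hat x^{k-1})$. Put $t_k=\|c_k-a_k\|$. From (2.5) and (2.1),

$$\mathbf E\{g_k(\hat x^k)-g_{k-1}(\hat x^{k-1})\}\le\tfrac\kappa2(t_k+\|e_k\|)^2,\qquad\|F_k\|\le\kappa\,(t_k+\|e_k\|). \tag{4.4}$$

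To estimate $t_k$, apply (3.3) for each $\xi$ to the following vector $x$. Its first $k-1$ blocks are those of $\hat x$, its $k$th block is $x_k=(a_k+c_k)/2$, and its remaining blocks minimize $g$. The terms after the $k$th vanish. Because $x_k-a_k=-(x_k-c_k)$, strong convexity gives

$$(x_k-a_k)\cdot\nabla\chi_k(x_k)\le-|x_k-c_k|^2=-\tfrac14|c_k-a_k|^2.$$

Taking expectations and using (4.3), we obtain

$$\tfrac14r^{2k}t_k^2\le\sum_{j<k}r^{2j}\|e_j\|\,\|F_j\|.$$

Let $t=\max_kr^kt_k$ and $s=\sum_kr^k\|e_k\|$. The last inequality and (4.4) give $t^2\le4\kappa s(t+s)$. Hence $t\le(4\kappa+1)s$, and so $t+s\le6\kappa s$. By (2.3) and the Cauchy–Schwarz inequality, $s^2\le2\Delta\lambda/(1-\lambda)$. Summing the first inequality of (4.4) now yields

$$\Lambda+\Delta\le\frac\kappa2(6\kappa s)^2\sum_{k=1}^N\lambda^{-k}\le\frac{36\kappa^3}{(1-\lambda)^2}\,\lambda^{1-N}\Delta.$$

*Lower bound.* Let $\rho(z)=(r-z)/(1-rz)$. The functions $(1+\varphi)/(2\rho)$ and $(1-\varphi)/(2z)$ are holomorphic and zero-free on the closed disc, and positive at $0$. Let $\varphi_+$ and $\varphi_-$ be their square roots that are positive at $0$, and set

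$$G=\kappa^{1/4}\begin{pmatrix}\rho\varphi_+&-\varphi_-\\ z\varphi_-&\varphi_+\end{pmatrix}.$$

Then $\det G=\sqrt\kappa$ identically. On the circle $|\rho|=1$, so the squared moduli of the entries add up to

$$\sqrt\kappa\,\big(|1+\varphi|+|1-\varphi|\big)=2\sqrt\kappa\cosh\nu=\kappa+1.$$

The singular values on the circle are therefore $1$ and $\sqrt\kappa$. By the maximum principle for $G$ and $G^{-1}$, they lie in $[1,\sqrt\kappa]$ inside the disc.

Apply Lemma 4 with $b=(1,0,\dots,0)$. The $u_k$ are the Taylor coefficients of $\varphi_-/(\rho\varphi_+)$, whose only singularity in the closed disc is a simple pole at $r$. Thus $u_N=c'r^{-N}+O(1)$ with $c'\ne0$, which proves the lower bound. ∎

The growth is caused by re-solving, and the theorem makes no claim about other uses of the prices. For instance, the policy $x_k=\mathbf E_ka_k$ satisfies $\|x-a\|\le\|e\|$. By (2.1) and (2.3), it loses at most $(\kappa-1)\Delta$, whatever the horizon.

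The constants in Theorem 1 deteriorate as $\kappa\to1$. In that regime Lemmas 3 and 4 give an exact limit.

**Theorem 2.** *Let $N\to\infty$ and $\kappa=\kappa_N>1$, with $\ln\kappa\,\ln N\to\theta\in[0,\infty)$. Then*

$$\Gamma_N(\kappa)\longrightarrow\begin{cases}\tan^2\dfrac\theta{2\pi}&\text{if }\theta<\pi^2,\\[2mm]+\infty&\text{if }\theta\ge\pi^2.\end{cases}$$

**Proof.** Note that $\kappa\to1$.

*Upper bound.* Let $\theta<\pi^2$, and choose $\mu$ so that $1-r^2=1/(N\ln N)$. Then $r^{2N}\to1$, and $\mu\sim\pi^2/(2\ln N)$ by (3.1). Hence $\nu/\mu\to s=\theta/\pi^2<1$, and $\omega>0$ for large $N$.

Take expectations in (3.3) at $x=\hat x$. Use (4.3) and the inequality

$$2\kappa^{-1/2}e_k\cdot F_k-\omega|F_k|^2/\kappa\le|e_k|^2/\omega.$$

The result is $\omega^2\sum r^{2k}\|\hat x_k-a_k\|^2\le\sum r^{2k}\|e_k\|^2$. With (2.1), (2.3) and (2.5), this gives

$$1+\Gamma_N(\kappa)\le\kappa\,r^{-2N}\omega^{-2}. \tag{4.5}$$

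It remains to find the limit of $\omega$. By (3.2),

$$\omega=\frac{\sum_jC_j\tau_j}{C\sum_j(-1)^j\tau_j},\qquad\tau_j=\frac{\sinh^2\nu}{\sinh^2\nu-\sinh^22j\mu}.$$

Here $\tau_0=1$, $C\to1$, $C_j\to1$, and $\tau_j\to s^2/(s^2-4j^2)$ for $j\ne0$. For such $j$ we have $\sinh2|j|\mu\ge2\sinh\nu$. Since $t^2\cosh t/\sinh^2t$ is bounded, $C_j|\tau_j|=O(j^{-2})$ uniformly in $N$.

We may therefore pass to the limit term by term. By the partial fraction expansions of the cotangent and cosecant, the numerator tends to $\frac{\pi s}2\cot\frac{\pi s}2$ and the denominator to $\frac{\pi s}2\csc\frac{\pi s}2$. Both are read as 1 when $s=0$. Thus $\omega\to\cos(\theta/2\pi)$, and (4.5) gives $\limsup\Gamma_N(\kappa)\le\tan^2(\theta/2\pi)$.

*Lower bound.* For any $\theta$, put

$$\psi(z)=\frac{\ln\kappa}{2\pi}\ln\frac{1+z}{1-z},\qquad G=\kappa^{1/4}\begin{pmatrix}\cos\psi&-\sin\psi\\ \sin\psi&\cos\psi\end{pmatrix}.$$

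The singular values of $G$ are $\kappa^{1/4}\exp(\pm\operatorname{Im}\psi)$, and $|\operatorname{Im}\psi|\le\frac14\ln\kappa$ in the disc. Apply Lemma 4 with $b=(1,\dots,1)$. Then $u_k$ is the sum of the Taylor coefficients of $\tan\psi$ of degree less than $k$.

Both $\psi$ and $\tan$ have nonnegative Taylor coefficients. Fix an integer $l\ge2$. Let $T_l$ be the Taylor polynomial of $\tan$ of order $l$, and let $\psi_N$ be the truncation of $\psi$ to degrees at most $N/l^2$. Then $T_l(\psi_N)$ has degree at most $N/l$, and its coefficients are bounded by those of $\tan\psi$. So $u_k\ge T_l(\psi_N(1))$ for $k>N/l$. Also

$$\psi_N(1)=\frac{\ln\kappa}{\pi}\sum_{j\le N/l^2,\ j\text{ odd}}\frac1j\ \longrightarrow\ \frac\theta{2\pi}.$$

Lemma 4 gives $\liminf\Gamma_N(\kappa)\ge(1-1/l)\,T_l(\theta/2\pi)^2$. As $l\to\infty$, the right side tends to $\tan^2(\theta/2\pi)$ if $\theta<\pi^2$, and to $+\infty$ otherwise. ∎

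## 5. Sharp bounds for nonsmooth costs

Without smoothness, each stage can take the square root of the error.

**Theorem 3.** *Let $N\ge2$, $\delta>0$ and $\varepsilon=\delta^{2^{1-N}}$, and suppose $\varepsilon\le1/121$. In the Lipschitz class, $\Delta\le\delta$ implies $\Lambda\le121\,\varepsilon$. There is a coin-tossing program in this class with $\Delta\le\delta$ and $\Lambda\ge\varepsilon/17$.*

**Proof.** Put $R_k=\mathbf E\{g_k(\hat x^k)-g(a)\}$ and $\eta_k=121\,\delta^{2^{1-k}}$, so that $\delta\le\eta_k\le1$. We show by induction that $R_k\le\eta_k$. By (2.5), $R_1\le\Delta\le\eta_1$.

For $k\ge2$, let $w$ minimize $g$ subject to $w^{k-1}=\hat x^{k-1}$. Optimality in block $k$ gives $|w_k-p_k|\le1$. Moving that block by $d=\bar x_k-w_k$ therefore raises $g$ by at most $\frac12|d|^2+2|d|$. By strong convexity,

$$\|d\|\le\|e\|+\|w-a\|\le\sqrt{2\Delta}+\sqrt{2R_{k-1}}\le\sqrt{8\eta_{k-1}}.$$

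Hence (2.5) yields

$$R_k\le5\eta_{k-1}+2\sqrt{8\eta_{k-1}}\le11\sqrt{\eta_{k-1}}=\eta_k.$$

Since $\Lambda\le R_N$, the first assertion follows.

For the example, let $t_k=\frac18\delta^{2^{-k}}$ for $0\le k\le N-1$. Then $t_{k-1}=8t_k^2\le t_k/121$. With $u_0$ standing for the constant $t_0$, define

$$\ell_k=\tfrac12(u_{k-1}-y_k)-t_k(u_k+y_{k+1})\quad(1\le k<N),\qquad\ell_N=\tfrac12(u_{N-1}-y_N),$$

$$\Phi(x)=\tfrac12|x|^2+\max\{0,\ell_1,\dots,\ell_N\}.$$

Each $\ell_k$ has a gradient of norm at most 1, so (2.6) is in the Lipschitz class.

We claim that $\hat u_k=t_k$ for $k<N$. Assume this for the stages before $k$. Consider the point with $u_j=t_j$ for $j\le k$, with $y_{k+1}=t_k$, and with all other coordinates zero. At this point

$$\ell_j=3t_j^2\quad(j<k),\qquad\ell_k=2t_k^2,\qquad\ell_j=0\quad(j>k).$$

The largest of these is $\ell_k$, so $\Phi$ agrees there with its convex minorant $\frac12|x|^2+\ell_k$. The partial derivatives of this minorant in the free variables of (2.7) vanish at the point. The point therefore solves (2.7), and the claim follows.

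Finally, $\Phi(\hat x)\ge\ell_N(\hat x)=t_{N-1}/2=\varepsilon/16$, while $\Phi(0)=t_0/2=\delta/16$. By (2.8), $\Delta\le\delta$ and $\Lambda\ge\frac{120}{121}\cdot\frac\varepsilon{16}\ge\frac\varepsilon{17}$. ∎

We conclude within the setting of [2]. Its Theorems 1 and 2 apply when $f(\xi,\cdot)$ is convex, continuous and uniformly bounded on a fixed compact convex set $D$ with nonempty interior, and equals $+\infty$ elsewhere. A fixed set is automatically a nonanticipative multifunction.

**Corollary.** *There are coin-tossing programs that satisfy all the hypotheses of [2, Theorems 1 and 2] and have the following properties.*

(a) *For any $\kappa>1$ and any $N$: the set $D$ is the ball of radius 3, the cost on $D$ is a $\kappa$-conditioned quadratic with $0\le f\le10\kappa$, and*

$$\Delta\le K\lambda^N,\qquad\Lambda\ge1-K\lambda^N,$$

*where $K$ depends only on $\kappa$.*

(b) *For $N=2$ and any $t\in(0,\frac12)$: the set $D$ lies in the unit ball and contains a ball of radius $\frac14$, the function $f-\frac12|x|^2$ is convex, $0\le f\le\frac52$ on $D$, and*

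$$\Delta\le4t^2,\qquad\Lambda\ge1-4t^2.$$

**Proof.** (a) Take the example of Theorem 1 and rescale $b$ so that $\Phi(\hat x)=1$. By (4.2) and the growth of $u_N$, we have $|b|\le\sqrt2$ and $\Phi(0)\le K\lambda^N$. The point $\hat x$ is feasible in every problem (2.7). The solutions of these problems thus have $\Phi\le1$, and so have norm at most $2\sqrt2<3$. Section 2.E now applies. On $D$ we have $\Phi\le\frac\kappa2(3+\sqrt2)^2\le10\kappa$.

(b) Let $D=\{x:|x|\le1,\ u_1+|y_2|\le2t\}$. It contains the ball of radius $\frac14$ about $(-\frac12,0,0,0)$. On $D$ put

$$\Phi(x)=\tfrac12|x|^2+\max\{0,\ 4t^2-t(u_1+y_2),\ (u_1-y_2)/t\}.$$

Each term of the maximum is at most 2 on $D$. The minorant argument of Theorem 3 shows that (2.7) is solved, for $k=1$, by $u_1=y_2=t$ and $y_1=u_2=0$. Hence $\hat u_1=t$. Since $\hat y_2=0$, we get $\Phi(\hat x)\ge1$, while $\Phi(0)=4t^2$. Now apply (2.8). ∎

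In (b) the re-solving rule is not optimal. With its dummy decision this is a three-stage program, so it also shows that the literal reading of formula (3.16) of [2] fails for $k=1$, $l=3$.
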